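# Nearest neighbor classification of jump processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Lévy process on $[0,1]$ which is the sum of its infinitely many jumps. Its Lévy density is $\kappa(a)/|a|$, with $\kappa$ monotone on each half-line and regularly varying at the origin. We determine when the $k$-nearest neighbor classifier, used with the Skorokhod distance, is consistent whatever the regression function. This happens if and only if $\kappa$ is bounded. The result covers the gamma and variance gamma processes, although their laws give no mass to any $\sigma$-finite dimensional set. If $\kappa$ is unbounded, however slowly it grows, there is a noiseless label for which the probability of error tends to 1 along a subsequence. The choice of the distance is essential: with any $L^p$ distance, $1\le p<\infty$, this failure already occurs for the gamma process.

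**Key-words:** Classification, Consistency, Lévy processes, Skorokhod distance

## 1 General definitions and known results

Consider a separable metric space $(\mathcal F,d)$ and a random pair $(X,Y)$ in $\mathcal F\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Given $n$ independent copies $(X_i,Y_i)$, the nearest neighbor classifier predicts $Y$ by a majority vote among the $k$ points $X_i$ closest to $X$. Equal distances are ordered by independent uniform variables $\beta_i$.

We denote by $R_n$ the probability of error and by $R^*=\mathbb E\min(\eta(X),1-\eta(X))$ the Bayes risk. Closed and open balls are written $B_{x,r}$ and $U_{x,r}$.

**Definition 1 (Consistency and complete failure).** *For a given law $\mu$, the classifier*

- *is always consistent if $R_n\to R^*$ for every $\eta$, whenever $k\to\infty$ and $k/n\to0$;*
- *fails completely if, for every sequence $k=k_n$ with $k/n\to0$, there is a Borel set $F$ such that the label $Y=\mathbf 1_F(X)$ gives $\limsup R_n=1$, while $R^*=0$.*

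In $\mathbb R^d$ the first property holds for every $\mu$, by Stone's theorem [14]. In other spaces, the usual tool is the following result.

**Theorem 1 (Cérou and Guyader [4]).** *Assume that $\mu(B_{x,r})^{-1}\int_{B_{x,r}}|\eta-\eta(x)|\,d\mu\to0$ as $r\to0$, for $\mu$-almost every $x$. Then $R_n\to R^*$ whenever $k\to\infty$ and $k/n\to0$.*

This is the corrected statement given in [10]; convergence in probability is not enough. The assumption is automatic in spaces of $\sigma$-finite Nagata dimension [1, 12]. Pestov [10] proved that these are the only complete separable spaces where the classifier is consistent for all distributions. In a space of paths, one must therefore ask which laws $\mu$ are suitable.

The positive example of [4] is the Poisson process with the $L^1$ distance. Each of its paths has finitely many jumps, so this example is still $\sigma$-finite dimensional. We study what happens when there are infinitely many jumps.

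## 2 Consistency in the Skorokhod space

### 2.1 The jump activity

From now on, $\mathcal F$ consists of the paths $x=\sum a\mathbf 1_{[u,1]}$, where the jumps $(u,a)$ have distinct times in $(0,1)$ and $\sum|a|<\infty$. The *size* of a jump is $|a|$. The Skorokhod distance is
$$d(x,y)=\inf_\lambda\ \max\big(\|\lambda-\mathrm{id}\|_\infty,\ \|x-y\circ\lambda\|_\infty\big),$$
where $\lambda$ runs over the increasing homeomorphisms of $[0,1]$.

**Hypothesis ($\mathcal H$).** The jumps of $X$ form a Poisson process with intensity $du\,\nu(da)$, where $\nu\neq0$ is a Lévy measure with density $\pi(a)=\kappa(a)/|a|$. Each of the functions $s\mapsto\kappa(\pm s)$, $s>0$, is either identically zero, or nonincreasing and regularly varying at $0$ with index in $(-1,0]$.

If one sign is not charged by $\nu$, we only consider paths without jumps of that sign. Put
$$K(s)=\kappa(s)+\kappa(-s),\qquad \Lambda(s)=\nu(|a|>s),\qquad \theta=K(0+)=\lim_{s\to0}\frac{\Lambda(s)}{\log(1/s)}\in(0,\infty].$$
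Here is our main result.

**Theorem 2 (The jump activity criterion).** *Let $\mu$ be the law of a process satisfying $(\mathcal H)$, and use the Skorokhod distance.*

1. *If $\theta<\infty$, the classifier is always consistent. This remains true for every law $f\mu$ with $f\in L^q(\mu)$ for some $q>1$.*
2. *If $\theta=\infty$, the classifier fails completely.*

**Examples.** The first case contains the gamma process, for which $\kappa(a)=\theta e^{-a}\mathbf 1_{a>0}$, and differences of independent gamma processes, such as the variance gamma process. Through the density $f$, it also covers time-dependent jump intensities $e^{g(u,a)}\pi(a)$ with $|g(u,a)|\le C\min(|a|,1)$.

The second case contains the inverse Gaussian process and the driftless stable and tempered stable processes of index in $(0,1)$. It also contains processes whose $K$ grows as slowly as $\log\log(1/s)$.

### 2.2 Neighbors and small balls

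The three lemmas of this section are proved in the appendix. The first two hold in any separable metric space.

For $0<t<1$, let
$$r_t(x)=\min\{r:\mu(B_{x,r})\ge t\},\qquad \tau=\log(1/t).$$
Let $P_t(x,\cdot)$ be the probability equal to $\mu/t$ on $U_{x,r_t(x)}$ and to a multiple of $\mu$ on the sphere of that radius, and zero elsewhere. It is a convex combination of $\mu$ conditioned on the open ball and $\mu$ conditioned on the closed ball. It plays the role of the law of a neighbor of $x$ when $k/n$ is about $t$. Note that $r_t(X)\to0$ almost surely as $t\to0$.

**Lemma 1 (A criterion for consistency).** *Suppose that for every $\delta>0$ there are sets $G_t$, with $\mu(G_t)\ge1-\delta$ for small $t$, such that the functions*
$$H_t(y)=\frac1t\,\mu\{x\in G_t:\ d(x,y)\le r_t(x)\}$$
*stay bounded in every $L^q(\mu)$, $q<\infty$, as $t\to0$. Then the conclusions of part 1 of Theorem 2 hold.*

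**Lemma 2 (A criterion for failure).** *Suppose that there are Borel sets $E_t$ with $\mu(E_t)\to0$ and $\mathbb E\,P_t(X,E_t)\to1$ as $t\to0$. Then the classifier fails completely.*

We return to $(\mathcal H)$. The letters $c,C$ denote positive constants which may change from line to line. Let $N_x(s)$ be the number of jumps of $x$ of size $>s$, and $V_x(s)$ the total size of its other jumps.

Let $-\alpha$ be the index of $K$. By Karamata's theorem [3], $\Lambda$ is regularly varying with the same index, and for small $s$
$$K(s)\le C\Lambda(s),\qquad \Lambda(s)\ge c\log(1/s),\qquad v(s):=\mathbb EV_X(s)\sim\frac{sK(s)}{1-\alpha}.$$
By the law of large numbers, $N_X(s)\sim\Lambda(s)$ almost surely.

We often use the Mecke formula [9, Chapter 4]. For $\Phi\ge0$, summing over $m$-tuples $\xi=(u_i,a_i)_{i\le m}$ of distinct jumps of $X$,
$$\mathbb E\sum_\xi\Phi(\xi,X)=\int\mathbb E\,\Phi\Big(\xi,\ X+\sum_ia_i\mathbf 1_{[u_i,1]}\Big)\prod_idu_i\,\nu(da_i).$$

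Suppose that $d(x,y)\le\varepsilon$, and take a minimizing sequence of time changes. Along a subsequence, each jump $(u,a)$ of $x$ of size $>2\varepsilon$ is sent to a fixed jump $(u',a')$ of $y$, called its *partner*. The same holds from $y$ to $x$. Partners are distinct, come in the same order, and satisfy
$$|u-u'|\le\varepsilon,\quad |x(u)-y(u')|\le\varepsilon,\quad |x(u-)-y(u'-)|\le\varepsilon,\quad|a-a'|\le2\varepsilon.\tag{1}$$

Assume now that $\alpha=0$. Fix $a_0$ such that $\kappa(\pm2a_0)>0$ for the charged signs. Put $\tilde\pi(a)=\pi(a)$ if $|a|\le a_0$, and $\tilde\pi(a)=1$ otherwise. Summing over the jumps of $x$, define
$$\psi_x(s)=\sum_{|a|>s}\log\frac1{s^2\tilde\pi(a)}.$$
We only use $s\le s_0$, where $s_0$ is so small that each term lies between $\frac12\log(1/s)$ and $3\log(1/s)$. Then $\psi_x$ is nonincreasing and right-continuous, and
$$\psi_x(s/b)\ge\psi_x(s)+2N_x(s)\log b\qquad(b\ge1).\tag{2}$$
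The ratio $\tilde\pi(a')/\tilde\pi(a)$ is bounded when $a'/a\in[\frac12,2]$. Hence (1) gives a constant $C_0\geq 2$ such that
$$\psi_y(s/C_0)\ge\psi_x(s)\qquad\text{whenever }d(x,y)\le s/4.\tag{3}$$

**Lemma 3 (Rough small ball estimates).** *Let $\alpha=0$. For almost every $x$, all small enough $s$ and all $\varepsilon\le s/4$,*
$$\log\mu(B_{x,\varepsilon})\le-\psi_x(s)-2N_x(s)\log(s/\varepsilon)+C\Lambda(s),\tag{4}$$
$$\log\mu\big(B_{x,\ s+V_x(s)+2v(s)}\big)\ge-\psi_x(s)-C\Lambda(s).\tag{5}$$

### 2.3 Proof of consistency

Let $\theta<\infty$, so that $\alpha=0$, and put $L=\sqrt\tau$. We check the condition of Lemma 1.

A ball of mass $t$ constrains a number of jumps of order $L$, so we cannot afford to lose a constant factor per jump. However, if the large jumps are described by their times and by the levels they reach, the ball is almost a cube. Only boundedly many sides of this cube need special care.

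**Step 1: the scale of the ball.** Let $\rho=\rho(x)$ be the largest dyadic number $s=2^{-j}\le s_0$ such that $\psi_x(s)\ge\tau$. It does not depend on the times of the jumps. Let
$$\Omega_t=\{x:\ \theta/2\le N_x(s)/\log(1/s)\le2\theta\ \text{ for all } s\le1/L\}.$$
Then $\mu(\Omega_t)\to1$, and $cL\le\log(1/\rho)\le CL$ on $\Omega_t$.

Removing one jump from $x\in\Omega_t$ lowers $\psi_x(\rho)$ by at most $CL$. By (2), this divides $\rho$ by at most a constant. The Mecke formula therefore gives, for every $\varphi\ge0$,
$$\mathbb E\Big[\mathbf 1_{\Omega_t}(X)\sum_{(u,a)}\varphi(a,\rho(X))\Big]\le C\sup_{s\le e^{-cL}}\int\varphi(a,s)\,\nu(da).\tag{6}$$
In particular, $\mathbb E[\mathbf 1_{\Omega_t}V_X(z\rho)/\rho]\le Cz$ for all $z>0$.

By (4) with $s=\rho$, we have $r_t(X)\ge c\rho$ with probability tending to 1. Since $\psi_X(2\rho)<\tau$, (2) and (5) give, with probability tending to 1,
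$$r_t(X)\le z\rho+V_X(z\rho)+2v(z\rho)$$
for a large constant $z$. Thus $r_t(X)/\rho$ and its inverse are tight.

**Step 2: the set $G_t$.** We choose constants $b,A,m$ large and $\gamma$ small, in this order. We take for $A$ a power of two with $A\ge100b(1+\theta)+2C_0$.

Call a jump *large* if $|a|>A\rho$, and *critical* if $\rho/A<|a|\le A\rho$. Let $(u_i,a_i)_{1\le i\le N}$ be the large jumps in chronological order, with $u_0=0$ and $u_{N+1}=1$. The intervals $(u_i,u_{i+1})$ are the *gaps*. Let $G_t$ be the set of $x\in\Omega_t$ with the following properties.

- **(a)** $\rho/b\le r_t(x)\le b\rho$ and $V_x(\rho/A)\le\rho/(100b)$.
- **(b)** At most $m$ jumps have size in $(\rho/A,A^2\rho]$. The oscillations of $\log\pi$ on the intervals $[a_i-4b\rho,a_i+4b\rho]$ have sum at most $m$.
- **(c)** All gaps are longer than $\sqrt\rho$.
- **(d)** Each critical jump $(u,a)$ lies in a gap with $i\ge1$, of length at most $m/L$, which contains $[u-\gamma/L,u+\gamma/L]$. The other jumps of this gap have total size at most $\rho^{1+\gamma}$. Those within $\gamma/L$ of $u$ have total size at most $\rho^4$.

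Let us check that $\liminf\mu(G_t)$ can be made arbitrarily close to 1. Step 1 deals with (a).

Property (b) follows from (6). Indeed, $\log\kappa$ has bounded variation near 0 on each charged side. By Fubini's theorem, the integral in (6) corresponding to the oscillations for $As<|a|\le a_0$ is at most
$$C\int_{As/2<|z|\le2a_0}\frac s{|z|}\,|d\log\pi|(z)\le C.$$
At the finitely many jumps with $|a|>a_0$, the function $\pi$ is almost surely continuous and positive.

For (c) and (d), we condition on the values of all the jumps. Their times are then independent and uniform, and $N$ is of order $L$. This gives (c). Since the number of critical jumps is tight, it also gives the assertions of (d) on the index and the length of the gap.

With probability tending to 1, at most $C\gamma L$ jumps have size in $(\rho^{1+2\gamma},A\rho]$, and at most $CL$ have size $>\rho^5$. Fix a critical jump. The probability that another jump of the first kind falls in its gap, or that another of the second kind falls within $\gamma/L$ of it, is $O(\gamma m)$. The remaining jumps are negligible: by Markov's inequality and the Borel–Cantelli lemma, almost surely
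$$V_X(s)\le s\log^2(1/s)\quad\text{for all small }s.\tag{7}$$
This proves (d). In the rest of this section, constants may depend on $b,A,m,\gamma$.

**Step 3: a precise lower bound.** Put $\chi(a,\varepsilon)=(1-|a|/2\varepsilon)_++\varepsilon$. We claim that for $x\in G_t$ and $\varepsilon=r_t(x)$,
$$t\ \ge\ \mu(U_{x,\varepsilon})\ \ge\ c\,e^{-\Lambda(A\rho)}(2\varepsilon)^{2N}\prod_{i=1}^N\pi(a_i)\prod_{\text{critical}}\chi(a,\varepsilon).\tag{8}$$

We construct paths $y=\sum_ia_i'\mathbf 1_{[u_i',1]}+\omega'$ in $U_{x,\varepsilon}$, with $|u_i'-u_i|<\varepsilon$. We use a piecewise linear time change $\lambda$ with $\lambda(u_i)=u_i'$. In the construction, $(u_i',a_i')$ is the only jump of $y$ of size $>\varepsilon$ within $\varepsilon$ of $u_i$. Each path is thus obtained only once, and by the Mecke formula we may integrate against $\prod_i\pi(a_i')\,du'\,da'\,\mu(d\omega')$.

By (b), $\prod\pi(a_i')\ge e^{-m}\prod\pi(a_i)$. The times $u'$ contribute $(2\varepsilon)^N$. Given $u'$ and $\omega'$, we replace the variables $a_i'$ by the levels $h_i=y(u_i')$, with Jacobian 1. The gaps can then be treated independently.

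- *Gaps without a critical jump.* We require that $\omega'$ have no jump of size $>\rho/A$ in these gaps. This has probability at least $e^{-\Lambda(\rho/A)}\ge ce^{-\Lambda(A\rho)}$.

  Let $V_i$ and $V_i'$ be the variations of $x$ and $\omega'$ in gap $i$. Every level with $|h_i-x(u_i)|<\varepsilon-V_i-V_i'$ is suitable. Conditionally on our requirement, $\sum_i(V_i+\mathbb EV_i')\le\varepsilon/50$. So each of these gaps with $i\geq1$ contributes $2\varepsilon$, up to one overall factor $\prod_i(1-(V_i+\mathbb EV_i')/\varepsilon)\ge\frac12$. The gap $i=0$ is suitable with probability at least $\frac12$.

- *A gap with a critical jump $(u,a)$ such that $\Delta:=2\varepsilon-|a|\ge\varepsilon^2$.* Say $a>0$. We require that $\omega'$ have exactly two jumps of size $>\rho^5$ in the gap, one on each side of $u$. Their distance to $u$ must lie between $\gamma/4L$ and $\gamma/2L$, and their values in $[3\rho^{1+\gamma},\rho^{1+\gamma/2}]$. The other jumps must have total size at most $\rho^4$. The two prescribed regions have intensity at least $c$, and the jumps of size $>\rho^5$ in the gap have total intensity at most $C$. So this event has probability at least $c$.

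  Choose $h_i$ so that $y(\lambda(u))$ is within $\Delta/4$ of $\frac12(x(u-)+x(u))$, and put $z=x-y\circ\lambda$. Then $-\varepsilon/2\le z(u)\le\varepsilon-\Delta/4$. To the right of $u$, $z$ moves by at most $2\rho^4<\Delta/8$ until the prescribed jump. After that jump, it stays below $z(u)$ by (d). Throughout, it stays above $-\varepsilon/2-2\rho^{1+\gamma/2}$. The left side is symmetric. So this gap contributes at least $c\Delta\ge c\,\varepsilon\chi(a,\varepsilon)$.

- *A gap with a critical jump such that $\Delta<\varepsilon^2$.* We require exactly one jump $(u',a')$ of size $>\rho^2$, with $|u'-u|<\varepsilon$ and $|a'-a|<\varepsilon/4$. The other jumps must have total size at most $\varepsilon/8$. This has probability at least $c\varepsilon$. Taking $\lambda(u)=u'$, every level within $\varepsilon/4$ of $x(u_i)$ is suitable. The contribution is at least $c\varepsilon^2\ge c\,\varepsilon\chi(a,\varepsilon)$.

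There are at most $m$ critical jumps, so (8) follows.

**Step 4: the balls which contain a given path.** Fix $y$ and a dyadic number $\rho$. Suppose that the set
$$\mathcal X=\{x\in G_t:\ \rho(x)=\rho,\ d(x,y)\le r_t(x)\}$$
is not empty. For $x\in\mathcal X$, the partners of its large jumps form a set $S$ of jumps of $y$. By (1), $S$ contains all jumps of size $>2A\rho$ and none of size $<A\rho/2$. By (1) and (b), $y$ has at most $m$ jumps between these two sizes. So there are at most $2^m$ possible sets $S$.

Fix $S=(u_i',a_i')_{i\le N}$, and fix the part $\omega$ of $x$ made of the jumps of size $\le A\rho$. Let $\Xi$ be the set of configurations $(u_i,a_i)_{i\le N}$ of large jumps which, added to $\omega$, give a point of $\mathcal X$ with partners $S$. Its probability is
$$\mathbb P(\Xi)=e^{-\Lambda(A\rho)}\int_\Xi\prod_i\pi(a_i)\,du\,da.$$
By (b), the integrand varies by a factor at most $e^m$ on $\Xi$. Let $\varepsilon$ be the supremum of $r_t$ over $\Xi$. In the coordinates $u_i$ and $h_i=x(u_i)$, the set $\Xi$ lies in the cube
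$$|u_i-u_i'|\le\varepsilon,\qquad|h_i-y(u_i')|\le\varepsilon.$$

Let $(u,a)$ be a critical jump of $\omega$. By (d), the index $i$ of its gap is constant on $\Xi$, and different critical jumps have different indices. Let $D(u)$ be the total size of the jumps of $y$ which have size $\le2A\rho$ and lie within $2b\rho$ of $u$. No jump of $S$ is that close to $u$, so $D(u)$ bounds the oscillation of $y$ on this time interval.

Both $x(u-)$ and $x(u-)+a$ are within $\varepsilon$ of the range of $y$ on this interval. Moreover, $x(u-)-h_i$ depends only on $\omega$ and $u_i$. Given the times, $h_i$ is therefore confined to an interval of length at most
$$(2\varepsilon-|a|)_++D(u)\le C\,2\varepsilon\chi(a,\varepsilon)\big(1+D(u)/\rho^2\big).$$
Now apply (8) to points of $\Xi$ whose radii tend to $\varepsilon$. We get
$$\mathbb P(\Xi)\le Ct\prod_{\text{critical}}\big(1+D(u)/\rho^2\big).$$

We integrate over $\omega$. Given their number, which is at most $m$, the critical times are independent and uniform. Since $\int D(u)\,du\le4b\rho V_y(2A\rho)$, we obtain
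$$\mu(\mathcal X)\le Ct\,\big(1+V_y(2A\rho)/\rho\big)^m.\tag{9}$$

**Step 5: the possible scales.** Let $x\in\mathcal X$. By (b), $\psi_x(A^2\rho)\ge\tau-C_1L$ for some constant $C_1$. Let $\sigma(y)$ be the largest dyadic $s\le s_0$ with $\psi_y(s)\ge\tau-C_1L$. By (3), $\sigma(y)\ge2A\rho$.

Using (3) in the other direction gives $\psi_x(\sigma(y)/C_0)\ge\tau-C_1L$. Together with (2) and $\psi_x(2\rho)<\tau$, this forces $\sigma(y)\le C\rho$. So only boundedly many values of $\rho$ are possible for a given $y$, and (9) yields
$$H_t(y)\le C\Big(1+\frac{V_y(\sigma(y))}{\sigma(y)}\Big)^m.\tag{10}$$

The event $\{\sigma(X)=s\}$ depends only on the jumps of size $>s$, so it is independent of $V_X(s)$. Moreover,
$$\mathbb Ee^{V_X(s)/s}=\exp\int_{|a|\le s}(e^{|a|/s}-1)\,\nu(da)\le e^{2\theta}.$$
Thus all the moments of $H_t$ are bounded, and Lemma 1 proves part 1 of Theorem 2. ■

### 2.4 Proof of failure

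Let $\theta=\infty$. We show that a neighbor has too few occurrences of a certain pattern, namely a small jump between two large jumps that are close in time.

We choose $\delta$ small, put $\gamma=\delta^2$, and then choose $A$ large. In Steps 1 to 3, $C$ does not depend on $\delta$ or $A$. The constants $c$ and $C'$ may depend on them, and $o(1)$ refers to $s\to0$.

**Step 1: the pattern.** Fix $\beta\in(0,\frac14)$ with $\alpha(1+\beta)<1$. For a small dyadic $s$, cut $[0,1]$ into cells of length $w=1/\lfloor\Lambda(s)K(s)^\beta\rfloor$. Then
$$w\Lambda(s)\to0,\qquad wK(s)\to0,\qquad s/w\to0.$$
We suppose that $\kappa(s)\ge\kappa(-s)$; otherwise we reverse all signs at this scale.

Identify a cell with $[0,w]$, and let
$$I_1=[0.1w,0.2w],\qquad I_2=[0.4w,0.6w],\qquad I_3=[0.8w,0.9w].$$
A *mark* is a jump in $I_2\times[\delta s,2\delta s]$. The cell is *marked* if it contains a mark and exactly two jumps of size $>As$, one in $I_1$ and one in $I_3$. Let $Z_s(y)$ be the number of marked cells of $y$, and put
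$$p_1=\frac w{10}\Lambda(As),\qquad p_2=\frac w5\nu([\delta s,2\delta s])\ge\frac{wK(s)}{15},\qquad M=M(s)=\frac{p_1^2p_2}w.$$
Then $M\ge cK(s)^{1-2\beta}\ge\sqrt{K(s)}$ for small $s$.

Call $y$ *deficient at scale $s$* if $Z_s(y)<(1-\delta/16)M$. The variable $Z_s(X)$ is binomial with mean $(1+o(1))M$. Hence $X$ is deficient with probability at most $e^{-cM}$.

**Step 2: typical centers.** Let $\varepsilon\in[s,2s]$. A *frame* of $x$ in a cell is a pair of jumps $(u_1,a_1)$, $(u_3,a_3)$ of size $>(A-4)s$, lying within $2s$ of $I_1$ and $I_3$ respectively. An *extra jump* is a further jump of the cell with size in $(s/A,(A+4)s]$. The frame is *defective* if one of the following holds:

- the jumps of size $\le s/A$ in the cell have total size $>\gamma s$;
- there are two extra jumps;
- an extra jump lies within $8s$ of $u_1$ or $u_3$;
- an extra jump has size in $[2\varepsilon-10\gamma s,2\varepsilon+10\gamma s]$.

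For $A$ large and $s$ small, the Mecke formula gives the following bounds.

| Cells containing | Expected number at most |
|---|---|
| a frame | $(1+\gamma)M/p_2$ |
| a frame and an extra jump | $C'M$ |
| a frame and an extra jump with value in $[2\varepsilon,2\varepsilon+2\delta s]$ | $C\delta p_1^2K(s)$ |
| a defective frame | $C\gamma M$ |

For the last line, the four defects have probabilities at most
$$\frac{wv(s/A)}{\gamma s}\le \frac{CA^{\alpha-1}}\gamma\,wK(s),\qquad C'(wK(s))^2,\qquad C'sK(s),\qquad C\gamma wK(s).$$
Each of these is at most $C\gamma p_2$.

The bounds remain valid if the intervals involving $\varepsilon$ are enlarged to have endpoints in $\gamma s\mathbb Z$. Boundedly many counts then cover all $\varepsilon\in[s,2s]$. Let $\mathcal G_s$ be the set where each count is at most $1+\gamma$ times its bound. The counts are binomial and the bounds exceed $cM$, so $\mu(\mathcal G_s)\ge1-C'e^{-cM}$. Note that adding jumps can only increase these counts.

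**Step 3: the deficit.** By regular variation, for $A$ large there is $a_*>0$ such that $\pi$ varies by a factor at most $1+\gamma$ on $[a-4s,a+4s]$ whenever $(A-4)s<|a|\le a_*$. Suppose that $x\in\mathcal G_s$ and $N_x(a_*)\le\gamma M$. Let $\mathcal B$ be $B_{x,\varepsilon}$ or $U_{x,\varepsilon}$, with $\mu(\mathcal B)>0$. We claim that
$$\mu(\text{deficient at scale }s\mid\mathcal B)\ge1-e^{-cM}.\tag{11}$$

By (1), a cell can be marked for $y\in\mathcal B$ only if $x$ has a frame there and no other jump of size $>(A+4)s$ in $[0.05w,0.95w]$. Choose such a frame in each of these cells. Set aside the cells where it is defective or has a jump of size $>a_*$. There are at most $C\gamma M$ of them.

In the remaining cells, the partner times $u_1',u_3'$ are uniquely determined. Indeed, a second jump of $y$ of size $>(A-8)s$ within $\varepsilon$ of $u_j$ would give a second jump of $x$ of size $>(A-12)s$ within $4s$ of $u_j$, which is excluded.

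We cut $x$ at the times $u_j$ and $y$ at the times $u_j'$. Then $y\in\mathcal B$ exactly when each piece of $y$ *fits* the corresponding piece of $x$. This means that their Skorokhod distance, defined with homeomorphisms between the two time intervals, is $\le\varepsilon$, or $<\varepsilon$ for the open ball.

Condition on all the times $u_j'$ and on $y$ outside the intervals $[u_1',u_3')$. On such an interval, write $y=h+\omega'$ with $h=y(u_1')$. By the Mecke formula, these pieces are independent. With respect to $dh$ times the law of the Lévy increments $\omega'$, each has a density proportional to
$$\pi\big(h-y(u_1'-)\big)\,\pi\big(y(u_3')-h-\omega'(u_3'-)\big)\,\mathbf 1_{\{h+\omega'\text{ fits}\}}.$$
Let $J(\omega')\le2\varepsilon$ be the Lebesgue measure of the set of levels $h$ which fit. The conditional probability that the cell contains a mark is then at most
$$(1+\gamma)^2\,\frac{\mathbb E[J;\ \omega'\text{ has a mark}]}{\mathbb EJ}.\tag{12}$$
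The path $\omega'$ has a mark with probability at most $p_2$. Its variation exceeds $\gamma s$ with probability at most $w\Lambda(s)+wv(s)/(\gamma s)=o(1)$. We distinguish three cases.

- *No extra jump between $u_1$ and $u_3$.* Then $\mathbb EJ\ge(1-o(1))(2\varepsilon-2\gamma s)$, whereas a mark forces $J\le2\varepsilon+\gamma s-\delta s$. So (12) is at most $p_2(1-\delta/4+C\gamma)$.

- *An extra jump between them, of size $<2\varepsilon-10\gamma s$.* Then $\mathbb EJ\ge7\gamma s$, and (12) is at most $C'p_2=o(1)$.

- *An extra jump $(u,a)$ between them, of size $>2\varepsilon+10\gamma s$.* Consider the paths $\omega'$ having one jump within $\varepsilon$ of $u$, with the sign of $a$ and size in $[|a|-\varepsilon/4,|a|]$, and with remaining variation at most $\gamma s$. They have $J\geq\varepsilon$, whence $\mathbb EJ\ge\varepsilon^3\pi(a)/3$.

  Any piece which fits contains a partner of $(u,a)$. If the partner is not the mark, the contribution to the numerator of (12) is at most
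  $$p_2(2\varepsilon)^2\nu([a-2\varepsilon,a+2\varepsilon])\le C'p_2\,\varepsilon^3\pi(a).$$
  This contributes $o(1)$ to (12).

  The partner can be the mark only if $2\varepsilon<a\le2\varepsilon+2\delta s$. By (1), the level is then confined to an interval of length $2\delta s$. The contribution to the numerator is at most $2\varepsilon\,\nu([\delta s,2\delta s])\,2\delta s$. Here $\pi(a)\ge K(s)/(Cs)$, so the contribution to (12) is at most $C\delta p_2/(wK(s))$.

We combine these bounds with the table. The conditional mean of $Z_s$ is at most
$$M\big(1-\delta/4+C\gamma+C\delta^2+o(1)\big)\le(1-\delta/8)M,$$
even if every cell set aside is counted as marked. Chernoff's bound for independent Bernoulli variables gives (11).

**Step 4: the sets $E_t$.** We apply (11) with $\varepsilon=r_t(X)$ and the dyadic $s$ such that $s\le\varepsilon<2s$. The condition $N_X(a_*)\le\gamma M$ holds almost surely for small $s$.

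Suppose first that $\alpha>0$. Then $e^{-cM(s)}$ is summable over dyadic $s$, so almost surely $X\in\mathcal G_s$ for all small $s$. Choose $s_t\to0$ with $\mathbb P(r_t(X)\le s_t)\to1$. Let $E_t$ be the set of paths which are deficient at some scale $s\le s_t$. Then $\mu(E_t)\to0$, and (11) shows that Lemma 2 applies.

If $\alpha=0$, the series may diverge, and we must recover the scale from the neighbor itself. Put
$$\sigma(x)=\sup\{s\le s_0:\ \psi_x(s)+K(s)^2\Lambda(s)\ge\tau\}.$$
When the jumps are revealed by decreasing size, $\sigma=\sigma(X)$ is a stopping time. Given $\sigma$ and the jumps of size $\geq\sigma$, the smaller jumps therefore keep their Poisson law. Write $K=K(\sigma)$ and $\Lambda=\Lambda(\sigma)$. We claim that, in probability,
$$\sigma e^{-K^2}\le r_t(X)=o(\sigma).\tag{13}$$

For the lower bound, use $\psi_X(\sigma/2)\ge\tau-(1+o(1))K^2\Lambda$, and apply (4) with $s=\sigma/2$ and $\varepsilon=\sigma e^{-K^2}$.

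For the upper bound, right-continuity gives $\psi_X(\sigma)\le\tau-(1-o(1))K^2\Lambda$. Let $s'=\sigma/K^2$. By Potter's bounds [3], $K(s')=K^{1+o(1)}$ and $\Lambda(s')=\Lambda K^{o(1)}$. With probability tending to 1, at most $K^{3/2}$ jumps have size in $(s',\sigma]$. In that case
$$\psi_X(s')+C\Lambda(s')\le\psi_X(\sigma)+C'K^{3/2}\Lambda<\tau.$$
Then (5) gives $r_t(X)\le s'+V_X(s')+2v(s')$, which is $o(\sigma)$ in probability. This proves (13).

Let $\mathcal S(y)$ be the set of dyadic $s$ such that
$$\sigma(y)e^{-2K(\sigma(y))^2}\le s\le\sigma(y)/(2A).$$
Let $E_t$ be the set of paths $y$ which are deficient at some $s\in\mathcal S(y)$. By (3) and (13), with probability tending to 1, every $y\in B_{X,r_t(X)}$ satisfies $\sigma/C_0\le\sigma(y)\le C_0\sigma$. The scale of $r_t(X)$ then belongs to $\mathcal S(y)$ for all these $y$, including $y=X$.

By (11) and Lemma 2, it only remains to show that, with probability tending to 1, $X$ belongs to $\mathcal G_s$ and is not deficient, for every $s\in\mathcal S(X)$.

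Condition on $\sigma$ and on the values of the jumps of size $\ge\sigma$. These jumps enter our counts only through their times, which are $(1+o(1))\Lambda$ independent uniform points. With probability $1-o(1)$, we can couple these points between two nested Poisson processes of intensities $(1\pm o(1))\Lambda$.

The counts defining $\mathcal G_s$ are bounded by those of the larger process. A cell which is marked for both processes is marked for $X$. So the binomial estimates of Steps 1 and 2 apply, with $p_1$ changed by a factor $1+o(1)$. There are $O(K^2)$ scales in $\mathcal S(X)$, and each has $M(s)\ge\sqrt K$. The probability of an exception is thus at most
$$o(1)+C'K^2e^{-c\sqrt K},$$
which tends to 0 because $\theta=\infty$. This proves part 2 of Theorem 2. ■

## 3 Discussion

### 3.1 The dimension of the problem

The positive part of Theorem 2 does not come from a hidden $\sigma$-finite dimensionality.

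Consider the finite families of closed balls, centered in a set $F$ and with radii below some fixed number, in which no ball contains the center of another. The set $F$ has finite Nagata dimension if these families have bounded multiplicity. Its closure then has the same property [10, Section 3].

**Proposition 1 (No finite dimensional part).** *Under $(\mathcal H)$, every set of finite Nagata dimension in $(\mathcal F,d)$ is $\mu$-null.*

**Proof.** Let $F$ be closed with $\mu(F)>0$, and fix $N$. Condition on everything except the values of the $N$ largest jumps. These values have a density. By (1), in terms of the $N$ levels reached by these jumps, $d$ is locally the distance of $\ell_\infty^N$.

Take a Lebesgue density point of $F$ in one such slice. For small $r$, the set $F$ contains a point within $r/10$ of each vertex of the cube of half-side $r$ around it. The balls of radius $3r/2$ centered at these $2^N$ points have a common point, and none contains the center of another. Since $N$ is arbitrary, the dimension is infinite. ■

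The closest earlier results concern Gaussian measures on Hilbert space. Preiss [11] showed that the density theorem can fail there, and Preiss and Tišer [13] proved differentiation in probability for geometrically decaying eigenvalues. Wang, Yu, Zhang, Zhang and Zhao [15] recently proved that the density theorem holds exactly when the number of eigenvalues in a dyadic interval is bounded. This condition excludes Brownian motion. The idea of exhibiting a small set on which the balls concentrate, which we use through Lemma 2, goes back to [11].

Our criterion has a similar form, since $\theta\log2$ is the limiting mean number of jumps with size in a dyadic interval. But it cannot be read from the covariance: all square integrable Lévy processes have the covariance of Brownian motion, up to a factor. For Poisson processes with finitely many points, see [4] and [5].

Lemma 1 is a variant of Stone's criterion, and $H_t$ is a truncated form of the selection density of Györfi, Pestov, Walk and Weiss [7]. These authors ask for explicit laws of curves for which such densities can be bounded. Inequality (10) gives a bound of this kind, after removing a small set of query points. Comparing with the largest ball, as we do in Step 4 of Section 2.3, is classical in the proofs of Stone's lemma [6].

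Finally, other rules are universally consistent in Hilbert spaces [2] and in all separable metric spaces [8]. Our negative results therefore concern the classical rule only.

### 3.2 The choice of the distance

The Poisson example of [4] uses the $L^1$ distance. It is natural to ask whether this distance, or the $L^2$ distance, would do as well for the gamma process. The answer is no.

**Theorem 3 (Failure of the $L^p$ distances).** *Assume $(\mathcal H)$ with $\theta<\infty$, and let $1\le p<\infty$. With the distance $\|x-y\|_p$, the classifier fails completely.*

The reason is that ignoring a jump slightly larger than the radius costs much less than reproducing it. A growing range of jump sizes is therefore depleted in the neighbors.

**Proof.** We construct the sets of Lemma 2.

**Step 1: regular paths.** For a scale $s$, write $L=\log(1/s)$ and $\ell=\log L$. Almost surely, for all small $s$, we have (7) and the following properties.

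- **(i)** $|N_X(s)-\Lambda(s)|\le L^{2/3}$.
- **(ii)** The times of the jumps of size $>s^2$ are at least $L^{-4}$ apart from each other and from 0 and 1. The logarithms of their sizes are also at least $L^{-4}$ apart.
- **(iii)** At most $\ell^2$ jumps have size in $(sL^{-3},sL^{20}]$. At most two of them lie in any time interval of length $\ell/L$.
- **(iv)** The lengths $g_i$ of the gaps between the $N$ jumps of size $>s$ satisfy $N!\prod g_i\ge e^{-CN}$.

The first three follow from the Borel–Cantelli lemma along $s=e^{-j}$, using Poisson tails and the expected numbers of offending pairs and triples. The last follows in the same way from the Dirichlet integral $\mathbb E\prod g_i^{-1/2}\le(CN)^{N/2}$ for $N$ uniform points.

Choose $s_t\to0$ with $\mathbb P(r_t(X)\le s_t^4)\to1$. Let $\mathcal R_t$ be the set of paths having these properties for all $s\le s_t$. Then $\mu(\mathcal R_t)\to1$.

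**Step 2: the test.** Define
$$\varphi_y(s)=(p+1)\sum_{|a|>s}\log\frac{|a|}s+(20p+21)\Lambda(s)\log\log\frac1s.$$
Let $\sigma=\sigma(y)$ be the largest $s\le e^{-3}$ with $\varphi_y(s)\geq\tau$. Put $\hat L=\log(1/\sigma)$, $\hat\ell=\log\hat L$ and $\hat\varepsilon=\sigma\hat L^{-20}$. A *witness* is a jump $(u,a)$ of $y$ such that:

- $\hat\varepsilon\,\hat\ell^{1/(4p)}\le|a|\le\hat\varepsilon\,\hat\ell^{1/(2p)}$;
- the other jumps within $\hat\ell^{-0.1}/\hat L$ of $u$ have total size at most $\hat\varepsilon$;
- on each side of $u$, there is a jump of size $>\sqrt\sigma$ within $\hat\ell^{0.1}/\hat L$.

Let $E_t$ be the complement of the set of paths of $\mathcal R_t$ having a witness.

Since $\sigma(X)$ is a stopping time, the number of jumps satisfying the first condition is conditionally Poisson, with mean tending to infinity. Take the largest one. All times are uniform and independent of the sizes, and the numbers of jumps of size $>\sigma^2$ and $>\sqrt\sigma$ are both of order $\hat L$. In view of (7), this jump is a witness with probability tending to 1. Hence $\mu(E_t)\to0$.

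It remains to show that $P_t(x,E_t^c)\to0$ for almost every $x$, along the values of $t$ for which $\varepsilon:=r_t(x)\le s_t^4$.

**Step 3: coordinates on the ball.** From now on, $L$ and $\ell$ refer to $s=\varepsilon$. Put $b=\varepsilon L^{20}$ and $h=L^{-5}$. Let $(u_i,a_i)_{i\le N}$ be the jumps of $x$ of size $>b$, with gaps of lengths $g_0,\dots,g_N$. We have $N\sim\theta L$. Let $j_i$ be the number of jumps of $x$ in gap $i$ with size in $(\varepsilon L^{-3},b]$.

Let $y\in\mathcal R_t\cap B_{x,\varepsilon}$. Up to a uniform error $4\varepsilon^2L^2$, both paths are step functions whose steps are $L^{-4}$ apart. Since $\|x-y\|_1\le\varepsilon$ and $bh=\varepsilon L^{15}$, the path $y$ has a step at some time $u_i+\Delta_i$ with $|\Delta_i|\le h$. Move these jumps to the times $u_i$, and call the result $y^\circ$. Comparing the paths at distances between $h$ and $2h$ from $u_i$, we find
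$$|y^\circ-x|\le\varepsilon L^6\quad\text{within }2h\text{ of each }u_i,\ 1\le i\le N.\tag{14}$$
The same argument applies with $x$ and $y$ exchanged.

Consider the paths $y^\circ=\sum a_i'\mathbf 1_{[u_i,1]}+\omega'$, where $\omega'$ has law $\mu$ and the offsets $z_i=y^\circ(u_i)-x(u_i)$ carry Lebesgue measure. Let $\mathfrak m$ be this measure, restricted to the paths satisfying (14) with $L^7$ in place of $L^6$. It is a product $\bigotimes\mathfrak m_i$ over the gaps.

The map $(y^\circ,\Delta)\mapsto y$ is injective. By the Mecke formula, on its image,
$$\mu(dy)=\prod_i\pi(a_i')\ \mathfrak m(dy^\circ)\,d\Delta.$$
Here $|a_i'/a_i-1|\le2L^{-13}$, and these ranges for the $a_i'$ are disjoint by (ii). Since $\log\kappa$ has bounded variation near 0, and $\pi$ is continuous and positive at the finitely many $a_i$ away from 0, the product is within a constant factor of $\prod\pi(a_i)$.

Put $\mathcal E=\|x-y^\circ\|_p^p/\varepsilon^p=\sum\mathcal E_i$, the sum being over the gaps. Then
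$$\|x-y\|_p^p=\varepsilon^p\mathcal E+(1+O(L^{-13}))\sum_i|a_i|^p|\Delta_i|.$$
Integrate over $\Delta$. The part of the open or of the closed ball covered by our coordinates has mass within a constant factor of
$$W=\frac{2^N}{N!}\prod_i\Big(\pi(a_i)\frac{\varepsilon^p}{|a_i|^p}\Big)\int(1-\mathcal E)_+^N\,d\mathfrak m.$$
In particular $W\le Ct$. If $W\le t/L$, then $P_t(x,\mathcal R_t)\le C/L$, which is enough. We therefore assume that $W>t/L$.

Let $Q$ be the probability proportional to $(1-\mathcal E)_+^N\mathfrak m$. Under $P_t(x,\cdot)$ restricted to $\mathcal R_t$, the law of $y^\circ$ is at most $CQ$.

**Step 4: volume estimates.** For $i\ge1$, we have
$$\mathfrak m_i(\mathcal E_i\le g_i/4+L^{-2})\ge c\,\varepsilon\exp(-CLg_i-C\ell j_i),\tag{15}$$
and the same holds for $i=0$ without the factor $\varepsilon$. To see this, let $\omega'$ reproduce each of the $j_i$ jumps, with time error and relative size error at most $L^{-30p}$. Require that it have no other jump of size $>\varepsilon L^{-3}/2$, and remaining variation at most $\varepsilon/L$. Finally take $|z_i|\le\varepsilon/8$.

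Multiplying over the gaps gives $\mathfrak m(\mathcal E\le\frac12)\ge\varepsilon^Ne^{-CL}$. Conversely, given $\omega'$, the condition $\mathcal E\le1$ confines $z$ to a translate of $\{\sum g_i|z_i|\le\varepsilon\}$. By (iv), $\mathfrak m(\mathcal E\le1)\le\varepsilon^Ne^{CL}$. It follows that $Q(\mathcal E>1-c_1)\to0$ for a small constant $c_1$. Using (i), it also follows that
$$\tau=(p+1)\sum_i\log\frac{|a_i|}\varepsilon+N\log N+O(L)=\varphi_x(b)+O(L).$$

For $y\in\mathcal R_t\cap B_{x,\varepsilon}$, the matching of jumps in Step 3 gives $\varphi_y(b)=\varphi_x(b)+O(L)$. For $s\le\sqrt b$, the function $\varphi_y$ decreases by at least $cL$ per unit of $\log s$. Hence $\sigma(y)$ is within a constant factor of $b$, and $\hat\varepsilon$ is within a constant factor of $\varepsilon$.

**Step 5: neighbors have no witness.** By Step 4, a witness of such a path $y$ lies in a gap $i\ge1$ with
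$$c\ell^{-0.1}\le Lg_i\le C\ell^{0.1}.$$
It is a jump of $\omega'$ with size in $[c\varepsilon\ell^{1/(4p)},C\varepsilon\ell^{1/(2p)}]$, a range of $\nu$-measure at most $\ell$. Its neighborhood of radius $c\ell^{-0.1}/L$ lies in the gap and carries other jumps of total size at most $C\varepsilon$.

For a gap of this length, let $F_i$ be the event that such a jump exists, that (14) holds, and that $\mathcal E\le1-c_1$. It suffices to prove that $\sum Q(F_i)\to0$.

Condition on the other gaps, and put $\Gamma=1-\sum_{j\ne i}\mathcal E_j$. We may assume that $\Gamma\ge c_1$. The law of gap $i$ is proportional to $(1-\mathcal E_i/\Gamma)_+^N\mathfrak m_i$. This weight is at most $e^{-N\mathcal E_i}$. By (15), its integral is at least $c\varepsilon\exp(-C\ell^{0.1}-C\ell j_i)$. Moreover, for each $\omega'$, Jensen's inequality gives
$$\int e^{-N\mathcal E_i/2}\,dz_i\le C\varepsilon(Lg_i)^{-1/p}\le C\varepsilon\ell.\tag{16}$$

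- *Gaps with $j_i=0$.* The variation of $x$ in the gap is $o(\varepsilon)$. On one side of the witness, $|y^\circ-x|$ is therefore at least a third of its size, during a time $c\ell^{-0.1}/L$. So $N\mathcal E_i\ge c\ell^{0.15}$ on $F_i$, and
$$Q(F_i)\le Cg_i\,\ell^2\exp(C\ell^{0.1}-c\ell^{0.15}).$$
  The sum over these gaps tends to 0.

- *Gaps with $j_i\ge1$.* By (iii), there are at most $\ell^2$ of them, and $j_i\le2$. By (16), for $C_2$ large, the conditional probability that $\mathcal E_i>C_2\ell/L$ is at most $1/L$.

  If $\mathcal E_i\le C_2\ell/L$, delete the witness from $\omega'$, keeping all the offsets. Thanks to (14), the new path still satisfies the restriction defining $\mathfrak m$. The quantity $\mathcal E_i^{1/p}$ changes by at most $C(\ell^{0.6}/L)^{1/p}$, so $\mathcal E_i$ changes by $o(\ell/L)$. The weight $(1-\mathcal E)^N$ thus changes by a factor $L^{o(1)}$. The Mecke formula gives
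$$Q(F_i)\le1/L+\ell g_iL^{o(1)}=L^{-1+o(1)}.$$
  The sum over these gaps also tends to 0.

Hence $\mathbb EP_t(X,E_t)\to1$, and Lemma 2 applies. ■

**Remark.** The proof of Theorem 2 does not go through Theorem 1. We do not know whether the gamma process satisfies the almost everywhere density theorem for the Skorokhod distance. Processes with a drift or with infinite variation are not treated here.

## A Technical lemmas

We first recall the law of the neighbors; see [4] and [7] for closely related computations. With $d_i=d(X,X_i)$, the variables
$$\zeta_i=\mu(U_{X,d_i})+\beta_i\,\mu(B_{X,d_i}\setminus U_{X,d_i})$$
are independent, uniform, and independent of $X$. Almost surely, they order the sample as the classifier does. Let $T$ be the $(k+1)$-th smallest of them. Given $X$ and $T$, the $k$ nearest neighbors, taken in random order, are independent with law $P_T(X,\cdot)$. Moreover, $\mathbb ET\le2k/n$ and $\mathbb E[1/T]=n/k$.

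**Proof of Lemma 1.** Write $B_t(x)=B_{x,r_t(x)}$ and
$$\mathcal A_tg(x)=\frac1t\int_{B_t(x)}|g-g(x)|\,d\mu.$$
By Fubini's theorem, for $g\ge0$,
$$\int_{G_t}\frac1t\int_{B_t(x)}g\,d\mu\ \mu(dx)=\int gH_t\,d\mu.\tag{17}$$
Taking $g=1$ shows that $\mu(B_t(X))/t$ is tight. Hence $\mathcal A_tg_0\to0$ in probability when $g_0$ is bounded and continuous. For $g\in L^q(\mu)$ with $1<q<\infty$, we have
$$\mathcal A_tg(x)\le\mathcal A_tg_0(x)+|g-g_0|(x)\frac{\mu(B_t(x))}t+\frac1t\int_{B_t(x)}|g-g_0|\,d\mu.$$
Choose $g_0$ close to $g$ in $L^q$. By (17) and Hölder's inequality, $\mathcal A_tg\to0$ in probability.

Now let $\mu'=f\mu$, with associated kernels $P_t'$, and fix $b>1$. We have
$$\mu'(B_{bt}(x))\ge bt\big(f(x)-\mathcal A_{bt}f(x)\big).$$
On $\{f\ge2/b\}$, this is at least $t$ outside a set whose measure tends to 0. When it is at least $t$, the probability $P_t'(x,\cdot)$ is carried by $B_{bt}(x)$, and
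$$\int|\eta-\eta(x)|\,dP_t'(x,\cdot)\le b\big(f(x)\mathcal A_{bt}\eta(x)+\mathcal A_{bt}f(x)\big).$$
Since $b$ is arbitrary, the left side tends to 0 in $\mu'$-probability. It is also bounded by 1. For $X$ of law $\mu'$, the usual bias and variance bound [4, 6] reads
$$R_n-R^*\le\frac2{\sqrt k}+2\,\mathbb E\int|\eta-\eta(X)|\,dP_T'(X,\cdot).$$
The right side tends to 0, because $T$ is independent of $X$ and tends to 0 in probability. ■

**Proof of Lemma 2.** Choose $b_n\to\infty$ so slowly that $t_n=b_nk/n\to0$ and $b_n^2\,\mathbb EP_{t_n}(X,E_{t_n}^c)\to0$. With probability tending to 1, we have $t_n/b_n^2\le T\le t_n$. In that case $P_T\le b_n^2P_{t_n}$, since $tP_t$ increases with $t$. So the proportion of neighbors lying in $F_n:=E_{t_n}$ tends to 1 in probability, while $\mu(F_n)\to0$.

We construct functions $f_j$ with values in $\{0,1\}$, starting from $f_0=0$ and $n_0=1$. At stage $j$, choose an almost everywhere continuous $g_j$, with values in $\{0,1\}$, such that $\mu(g_j\ne f_{j-1})\le2^{-j}$. Such a function is obtained by thresholding a continuous approximation of $f_{j-1}$.

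Then choose $n_j>n_{j-1}$ so large that:

- $\mu(F_{n_j})\le2^{-j}/n_{j-1}$;
- with probability at least $1-2^{-j}$, more than half of the neighbors of $X$ lie in $F_{n_j}\cap\{g_j=g_j(X)\}$.

Put $f_j=1-g_j$ on $F_{n_j}$, and $f_j=f_{j-1}$ elsewhere.

The $f_j$ converge almost everywhere to an indicator $\mathbf 1_F$, and $\mu(\mathbf 1_F\ne f_j)\le2^{-j}/n_j$. Take $Y=\mathbf 1_F(X)$ and $n=n_j$. With probability $1-O(2^{-j})$, all the training labels agree with $f_j$ and the vote gives $1-g_j(X)$, whereas $Y=f_{j-1}(X)=g_j(X)$. Hence $R_{n_j}\to1$. ■

**Proof of Lemma 3.** Each jump of $x$ of size $>s$ has a partner in every $y\in B_{x,\varepsilon}$. The Mecke formula gives
$$\mu(B_{x,\varepsilon})\le\prod_{|a|>s}2\varepsilon\,\nu([a-2\varepsilon,a+2\varepsilon])\le\prod_{|a|>s}C\varepsilon^2\tilde\pi(a).$$
Since $N_x(s)\sim\Lambda(s)$, this proves (4).

The quantity $s\Lambda(s)^2$ is summable over dyadic $s$. So for almost every $x$ and small $s$, the times of the jumps of size $>s$ are more than $2s$ apart from each other and from 0 and 1.

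Require that $y$ have exactly $N_x(s)$ jumps of size $>s/2$. Their times, and the partial sums of their values, must be within $s/4$ of those of the jumps of $x$ of size $>s$. This has probability at least
$$c_x\,e^{-\Lambda(s/2)}\prod_{|a|>s}c\,s^2\tilde\pi(a),$$
where $c_x>0$ accounts for the finitely many jumps of size $>a_0$. Independently, $V_y(s/2)\le2v(s)$ with probability at least $\frac12$. A piecewise linear time change then gives $d(x,y)\le s+V_x(s)+2v(s)$. Since $\Lambda(s/2)\sim\Lambda(s)\to\infty$, this proves (5). ■
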